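# Age of Information With Poisson Streams: What Is a Buffer for Preempted Packets Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent Poisson streams that share one server, each with its own weight and an arbitrary service time distribution. The scheduler is causal, does not see the service requirements, and may hold at most $m$ partly served packets. For every such system and every $m$, we determine the minimum weighted average Age of Information (AoI) within an absolute constant factor. It is given by an $m$-step deterministic recursion, and is attained within such a factor by a stack policy that never looks at the ages. Two consequences hold in every system. Unlimited room for packets that have not begun service is worth at most a constant factor. Each added place for a preempted packet reduces the ratio to the unconstrained optimum to at most a constant times its square root. We also find the worst-case order of this ratio. The constants are explicit but large.

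## I. Introduction

The AoI measures how old a monitor's latest information about a source is [1], [2]. When several sources share a server, a long packet of one source can make all the others stale. Interrupting that packet protects them, but the packet must then be either stored or lost.

Packet management was shown to reduce the AoI in [3], and multi-source queues were analyzed in [4]. Constant-factor scheduling guarantees are known for slotted systems with random arrivals [5] and among non-preemptive policies in continuous time [6]. For updates of mixed sizes, Zhao, Tripathi and Kadota [7] obtain such guarantees with one buffer per source, and observe that forbidding interruptions can be costly. Service cutoffs and probabilistic preemption are studied in [8]–[11]. In machine scheduling, [12] bounds the price of limiting the number of preemptions per job, which is a different resource from the number of suspended jobs.

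For prioritized streams, Kaul and Yates [13] computed the AoI when preempted packets are discarded. Maatouk, Assaad and Ephremides [14] gave each stream a waiting room and asked when preempted packets should be kept. With common arrival rates and common exponential service rates, they found that either design can win. Lexicographically optimal policies were later found for exponential service with arrivals synchronized within each class [15]. The comparison in [14] concerns two fixed disciplines at the two extremes of memory. It leaves open what the best scheduler can do with a given amount of memory. We answer this question up to an absolute constant, for Poisson arrivals and arbitrary unobserved service times. Let $J_m$ be the optimal weighted age with at most $m$ partly served packets. Theorem 1 shows that
$$V_m/1560\le J_m\le 7V_m,$$
where $V_m$ is given by the recursion (2) below. The constants do not depend on $m$, $N$, the weights, the rates or the distributions. We deduce that $J_{m+1}=O(\sqrt{J_mJ_\infty})$ in every system, and we find the worst-case order of $J_m/J_\infty$. The main difficulty is the lower bound, since a scheduler may interleave its stored packets arbitrarily and abandon them adaptively. Bounding age through throughput and thinning the arrivals are standard tools [5], [6], and service cutoffs appear in [8]. To our knowledge, the recursion and the induction that makes it a lower bound are new.

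Section II gives the model and Section III contains the results and proofs. Section IV evaluates the formulas, and Section V concludes.

## II. System Model

Packets of stream $i\in\{1,\dots,N\}$ arrive as a Poisson process of rate $\lambda_i>0$. Their service requirements have distribution function $G_i$ on $(0,\infty)$. All arrival processes and requirements are independent. The priority of stream $i$ is expressed by a weight $w_i>0$, and $W=\sum_iw_i$.

The server works at unit speed on at most one packet at a time. A packet is delivered when its accumulated service reaches its requirement. A stored packet keeps the service it has received, and a discarded packet is lost. A policy knows the parameters and observes arrivals and deliveries, but not the requirements. It is causal, may randomize or idle, and switches finitely often in bounded time. Service is given on intervals of the form $[t,t')$.

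Let $U_i(t)$ be the arrival time of the freshest delivered packet of stream $i$, with $U_i(t)=0$ before the first delivery. The age is $\Delta_i(t)=t-U_i(t)$, and the cost of a policy $\pi$ is
$$J(\pi)=\sum_{i}w_i\overline\Delta_i,\qquad \overline\Delta_i=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E\Delta_i(t)\,dt. \tag{1}$$

A packet is *open* from the start of its service until it is delivered or discarded. Let $\Pi_m$ be the class of policies that never have more than $m$ open packets. This corresponds to the server and $m-1$ places for preempted packets. Policies in $\Pi_m$ may also store any number of packets that have not begun service. We write $J_m=\inf_{\pi\in\Pi_m}J(\pi)$, and $J_\infty$ for the infimum over all policies. The discarding discipline of [13] lies in $\Pi_1$, and the buffered discipline of [14] lies in $\Pi_N$.

The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

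## III. Theoretical Analysis

### A. Preliminaries on the recursion

Call $(\nu_i,\tau_i)_{i\le N}$ *feasible* if $0\le\nu_i\le\lambda_i$, $0<\tau_i<\infty$ and $\sum_i\nu_i\tau_i\le1$. Set $V_0(b)=Wb$. For $k\ge1$ and $0<b\le\infty$, define
$$V_k(b)=\inf_{\text{feasible}}\left\{\sum_i\frac{w_i}{1/b+\nu_iG_i(\tau_i)}+\sum_i\nu_i\tau_iV_{k-1}(\tau_i)\right\}. \tag{2}$$
Let $L(b)$ be the same infimum with the second sum omitted. We abbreviate $V_m=V_m(\infty)$ and $L=L(\infty)$.

Informally, $V_k(b)$ is the cost per unit time over a period of length $b$ in which $k$ places are free. Stream $i$ is admitted at rate $\nu_i$ and each admitted packet is served for time $\tau_i$. The first sum is the age between successes. The second sum reflects that each admission starts a period with one free place fewer.

**Proposition 1.** *Let $\Psi_k(b)=bV_k(b)$ and $\Psi_k(0)=0$. The function $V_k(b)$ is nondecreasing in $b$ and nonincreasing in $k$. For $c\ge1$,*
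$$\Psi_k(cx)\le c^2\Psi_k(x),\qquad \Psi_k(x)+\Psi_k(y)\le\Psi_k(x+y)\le2\Psi_k(x)+2\Psi_k(y). \tag{3}$$
*As $b\to\infty$, we have $L(b)\to L$ and, for $k\ge1$, $V_k(b)\to V_k<\infty$.*

*Proof.* At a fixed feasible point, the objective in (2) is nondecreasing in $b$ and its ratio to $b$ is nonincreasing. Both properties pass to the infimum. Together with $(x+y)^2\le2x^2+2y^2$, they give (3). Taking $\nu=0$ gives $V_1(b)\le V_0(b)$, and monotonicity in $k$ follows by induction.

Small positive rates with $G_i(\tau_i)>0$ show that $V_k<\infty$. At any point whose objective is at most $V_k+1$, we have $1/b+\nu_iG_i(\tau_i)\ge w_i/(V_k+1)$. Deleting $1/b$ therefore multiplies the objective by $1+o(1)$, uniformly over such points. This gives the limit, and the same argument applies to $L$. ∎

### B. Average age of stack policies

A *table* assigns a feasible point to each pair $(k,b)$ that can occur in the following policy.

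1. Packets are kept on a stack of height at most $m$, and only the top packet is served.
2. Each packet has a *lease* $\tau$ and is removed after spending time $\tau$ on top. If it is delivered earlier, the server idles for the rest of its lease. If it is unfinished, it is discarded.
3. Suppose that a packet of stream $i$ finds $k\ge1$ free places and a top packet with lease $b$, where $b=\infty$ if the stack is empty. Using the entry $(k,b)$, it is pushed with probability $\nu_i/(3\lambda_i)$ and given the lease $\tau_i$. All other arrivals are dropped.

This *stack policy* holds at most $m$ packets in total and does not use the ages. Set $\hat V_0=V_0$. Let $\hat V_k(b)$ be the objective in (2) at the table's entry, with $\hat V_{k-1}$ in place of $V_{k-1}$. Only finitely many entries occur, and near-optimal entries bring $\hat V_m(\infty)$ arbitrarily close to $V_m$.

**Proposition 2.** *The cost of a stack policy is at most $\frac{27}4\hat V_m(\infty)$.*

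*Proof.* A *visit* of type $(k,b)$ is the time spent on the stack by a packet with lease $b$ that has $k$ places above it. The visit's *own clock* runs while this packet is on top. The packets pushed directly onto it are its *children*. On the own clock, children of stream $j$ form a Poisson process of rate $\nu_j/3$. Their visits are independent and of type $(k-1,\tau_j)$.

For a visit starting at time $a$, let $\ell(k,b)$ be its mean duration and set
$$M(k,b)=\mathbb E\int_{\text{visit}}\sum_iw_i\min\{\Delta_i(t),t-a\}\,dt .$$
These truncated ages depend only on packets arriving after $a$. We prove by induction that $\ell(k,b)\le3b/2$ and $M(k,b)\le\frac{27}4b\hat V_k(b)$. For $k=0$, we have $\ell=b$ and $M=Wb^2/2$.

Let $k\ge1$. By feasibility, $\rho:=\sum_j(\nu_j/3)\ell(k-1,\tau_j)\le1/2$. Hence $\ell(k,b)=(1+\rho)b\le3b/2$.

Children of stream $i$ that are delivered occur at rate $g_i=\nu_iG_i(\tau_i)/3$ on the own clock. When this clock reads $y$, let $Y_i(y)$ be the real time since the last such child arrived, or since $a$ if there was none. Read the marked Poisson process of children backwards from $y$. Wald's identity gives
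$$\mathbb EY_i(y)=(1+\rho)\int_0^ye^{-g_ix}dx,\qquad\text{so}\qquad\int_0^b\mathbb EY_i(y)\,dy\le\frac{(1+\rho)\,b}{1/b+g_i}.$$
The last inequality reduces to $(1+z)e^{-z}\le1$ with $z=g_ib$.

While the own clock runs, the truncated age is at most $Y_i(y)$. During a child's visit that starts at own time $y$, it is at most $Y_i(y)$ plus the truncated age of that visit. The child's visit is independent of $Y_i(y)$. Summing over the children gives
$$M(k,b)\le(1+\rho)^2\,b\sum_i\frac{w_i}{1/b+g_i}+b\sum_j\frac{\nu_j}3M(k-1,\tau_j)\le\frac{27}4b\hat V_k(b).$$

Finally, treat the empty stack as a visit that uses the entry $(m,\infty)$ and ends when its own clock reaches $H$. This visit covers $[0,H]$, and its truncated ages are the true ages. The estimates above hold stream by stream. Dividing them by $H$ and letting $H\to\infty$ completes the proof. ∎

### C. A lower bound for all policies

Fix a policy and a horizon $H$. A *window system* $\mathcal I$ is a family of disjoint random intervals $I=(a,a']\subset(0,H]$ whose endpoints are stopping times of the scheduler's observations. Empty intervals are not counted. Let $n$ be the expected number of windows, assumed finite, and let $e$ be their expected total length. The cost of the system is
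$$C(\mathcal I)=\mathbb E\sum_{I\in\mathcal I}\int_I\sum_iw_i\Delta_i(t)\,dt.$$
Systems with $n=0$ contribute nothing and are ignored. All systems used below are built path by path from the schedule. They are thus defined for any values of the requirements, once the policy is extended arbitrarily to impossible histories.

A packet *belongs* to the window in which it arrives. Let $y_P$ be the service that packet $P$ receives inside that window, with $y_P=0$ if it belongs to none. The system has *depth $k$* if, throughout the interior of each window, at most $k$ packets belonging to that window are open.

Let $ef_i$ be the expected number of packets of stream $i$ delivered inside the window to which they belong. Cut the windows at these deliveries. On each piece, $\Delta_i$ is at least the time since the piece began. The expected number of pieces is at most $n+ef_i$, so the Cauchy–Schwarz inequality gives
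$$\frac{C(\mathcal I)}e\ge\frac12\sum_i\frac{w_i}{n/e+f_i}. \tag{4}$$

We first replace the policy's adaptive treatment of a stream by one rate and one lease.

**Proposition 3.** *Fix a window system, a stream $i$ and $k\ge0$. Let $u_i=\frac1e\mathbb E\sum_Py_P$ and $z_i=\frac1e\mathbb E\sum_P\Psi_k(y_P)$, where the sums run over stream $i$. There are $\nu\in[0,\lambda_i]$ and $\tau>0$ with*
$$\nu\tau\le u_i,\qquad\nu\Psi_k(\tau)\le z_i/96,\qquad\nu G_i(\tau)\ge f_i/390 .$$
*If the middle condition is dropped, $390$ can be replaced by $6$.*

*Proof.* If $f_i=0$, take $\nu=0$. Otherwise $u_i,z_i>0$.

Let $S_P$ be the requirement of $P$. Let $X_P$ be the service that $P$ would receive in its window if $S_P$ were infinite, with all other random inputs unchanged. Then $X_P$ is independent of $S_P$. The two runs agree until $P$ is delivered. Hence $y_P=\min(S_P,X_P)$, and $P$ is delivered in its window exactly when $S_P\le X_P$.

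Let $X_P'$ be the smaller of $X_P$ and the median $\min\{x:G_i(x)\ge1/2\}$. Then $G_i(X'_P)\ge G_i(X_P)/2$. Given $X_P$, we also have $y_P\ge X'_P$ with probability at least $1/2$.

Define the measure $\xi=\frac1e\sum_P\mathbb P(X'_P\in\cdot)$ on $(0,\infty)$. The union of the windows is predictable, so it contains $\lambda_ie$ arrivals of stream $i$ on average. Therefore
$$\int d\xi\le\lambda_i,\qquad\int x\,d\xi\le2u_i,\qquad\int\Psi_k\,d\xi\le2z_i,\qquad\int G_i\,d\xi\ge f_i/2 .$$
The function $h(x)=1/\lambda_i+x/u_i+96\Psi_k(x)/z_i$ has integral at most $195$. Some $\tau$ thus satisfies $G_i(\tau)/h(\tau)\ge f_i/390$, and we take $\nu=1/h(\tau)$. Without the last term of $h$, the integral is at most $3$, which gives the second claim. ∎

**Proposition 4.** *Let $K=1560$. Every window system of depth $k$ satisfies*
$$K\,C(\mathcal I)\ge n\,\Psi_k(e/n), \tag{5}$$
$$12K\,C(\mathcal I)\ge\mathbb E\sum_{I\in\mathcal I}\Psi_k(|I|). \tag{6}$$

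*Proof.* At depth $0$, every $f_i$ vanishes and (5) follows from (4). We show that (5) implies (6) at the same depth, and that (6) at depth $k-1$ implies (5) at depth $k$.

*Step 1: from (5) to (6).* For $j\in\mathbb Z$, let $\mathcal I_j$ consist of the intervals $(a+2^j,\min\{a',a+2^{j+1}\}]$, taken over the windows longer than $2^j$. These systems have depth $k$ and partition the windows. Their parameters satisfy $e_j\le2^jn_j$. By (5), (3) and $x^2\ge x/2-1/16$,
$$K\,C(\mathcal I_j)\ge n_j\Psi_k(2^j)\Big(\frac{e_j}{2^jn_j}\Big)^2\ge\Psi_k(2^j)\Big(\frac{e_j}{2^{j+1}}-\frac{n_j}{16}\Big).$$
Sum over $j$. The sum converges absolutely, because $\Psi_k(2^j)\le W4^j$, $n_j\le n$, and $n_j=0$ for $2^j\ge H$.

Consider a window of length $2^q(1+z)$ with $0<z\le1$. By (3), $\sum_{j<q}\Psi_k(2^j)\ge\Psi_k(2^q)/3$. The window's contribution to the sum is therefore
$$\frac7{16}\sum_{j<q}\Psi_k(2^j)+\Big(\frac z2-\frac1{16}\Big)\Psi_k(2^q)\ge\frac{1+6z}{12}\Psi_k(2^q)\ge\frac{\Psi_k(|I|)}{12},$$
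where the last step uses $(1+z)^2\le1+6z$. This proves (6).

*Step 2: removing one place.* Let $\mathcal I$ have depth $k\ge1$. In each window $I$, consider only the packets belonging to $I$, and define *epochs* as follows. An epoch starts as soon as one of these packets is open. It ends when all those that were open at its start have closed, or when $I$ ends if that is earlier. The rule is then repeated, so the next epoch starts at once if a packet is still open.

The endpoints are stopping times, and there are no more epochs than packets. The epochs thus form a window system $\mathcal E$ with $C(\mathcal E)\le C(\mathcal I)$. Throughout the interior of an epoch, some packet that was open at its start remains open. This packet belongs to $I$ but not to the epoch. Hence $\mathcal E$ has depth $k-1$.

Let $E_1,E_2,\dots$ be the epochs of $I$, with a missing epoch given length zero. Assign to $E_s$ the packets first served at its start or in its interior. Every packet with $y_P>0$ is assigned to an epoch. If a packet assigned to $E_s$ is still open when $E_s$ ends, then $E_{s+1}$ lasts at least until that packet closes or $I$ ends. So the values $y_P$ assigned to $E_s$ add up to at most $|E_s|+|E_{s+1}|$. By (3),
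$$\sum_{P\text{ assigned to }E_s}\Psi_{k-1}(y_P)\le2\Psi_{k-1}(|E_s|)+2\Psi_{k-1}(|E_{s+1}|).$$
Summing and applying (6) to $\mathcal E$, we get
$$\mathbb E\sum_P\Psi_{k-1}(y_P)\le48K\,C(\mathcal I). \tag{7}$$

*Step 3: closing the induction.* Put $\gamma=C(\mathcal I)/e$, and apply Proposition 3 with $\Psi_{k-1}$ to every stream. The resulting point is feasible because $\sum_iu_i\le1$. By (4) and (7),
$$V_k(e/n)\le390\cdot2\gamma+\frac{48K\gamma}{96}=K\gamma .$$
This is (5). ∎

The constant does not grow with $k$ because the thinning in Proposition 3 halves the constant inherited from the previous level. We can now state the main result.

**Theorem 1.** *For every system of Section II and every $m\ge1$,*
$$\frac{V_m}{1560}\le J_m\le7V_m,\qquad\frac L{12}\le J_\infty\le28L .$$
*A stack policy holding at most $m$ packets in total has cost at most $7V_m$.*

*Proof.* Proposition 2 gives the upper bound on $J_m$.

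Under a policy in $\Pi_m$, the single window $(0,H]$ has depth $m$. By (5), its cost per unit time is at least $V_m(H)/1560$. Under any policy, (4) and the last claim of Proposition 3 show that this cost is at least $L(H)/12$. Letting $H\to\infty$ gives both lower bounds.

Next, take a near-optimal point for $L$ and multiply its rates by $\theta=\sqrt{L/V_m}\le1$. Since $V_m(\tau)\le V_m$,
$$V_{m+1}\le L/\theta+\theta V_m=2\sqrt{LV_m}. \tag{8}$$
Hence $\lim_mV_m\le4L$, and $J_\infty\le28L$. ∎

### D. The value of memory in a given system

The first corollary shows that waiting room for unstarted packets, and knowledge of the ages, are together worth at most a constant factor. This holds for all streams at once, whatever their priorities.

**Corollary 1.** *Let $\pi\in\Pi_m$ have finite ages $\overline\Delta_i^\pi$. There is a random choice, made at time zero, among finitely many stack policies of height $m$ for which $\overline\Delta_i\le11000\,\overline\Delta^\pi_i$ for every $i$.*

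*Proof.* Let $\mathcal A$ be the set of finite age vectors of these stack policies. Theorem 1 gives $\inf_{A\in\mathcal A}w\cdot A\le10920\,w\cdot\overline\Delta^\pi$ for all positive $w$, and hence for all $w\ge0$. By separation, $10920\,\overline\Delta^\pi$ lies in the closure of $\operatorname{conv}\mathcal A+\mathbb R_+^N$. Since $\overline\Delta^\pi_i\ge1/\lambda_i>0$, the vector $11000\,\overline\Delta^\pi$ dominates a finite convex combination from $\mathcal A$. ∎

**Corollary 2.** *In every system and for every $m\ge1$,*
$$\frac{J_{m+1}}{J_\infty}\le2000\sqrt{\frac{J_m}{J_\infty}} .$$

*Proof.* Combine (8) with Theorem 1, and note that $14\sqrt{12\cdot1560}<2000$. ∎

For exponential service, the two extremes of memory have closed forms.

**Proposition 5.** *Suppose that stream $i$ has exponential service of rate $\mu_i$. Set*
$$\Lambda=\sum_i\frac{w_i}{\lambda_i},\qquad Q=\Big(\sum_i\sqrt{\frac{w_i}{\mu_i}}\Big)^2,\qquad D=\sum_i\Big(\frac{Ww_i^2}{\lambda_i\mu_i^2}\Big)^{1/3}.$$
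*Then*
$$\max\{\Lambda,Q/2\}\le J_\infty\le J_N\le\Lambda+Q,\qquad\max\{\Lambda,Q/2,D/2\}\le J_1\le21(\Lambda+Q+D).$$
*In particular, $J_1/J_\infty\asymp1+D/(\Lambda+Q)$.*

*Proof.* The age is at least the time since the last arrival, so $J(\pi)\ge\Lambda$. Use the window $(0,H]$, and let $H\to\infty$ along a sequence on which the $f_i$ converge. Exponential service gives $u_i=f_i/\mu_i$, so $\sum_if_i/\mu_i\le1$. By (4) and the Cauchy–Schwarz inequality, $J(\pi)\ge\frac12\sum_iw_i/f_i\ge Q/2$.

In $\Pi_1$, nothing else is served while a packet $P$ is open, and this period costs at least $Wy_P^2/2$. The Cauchy–Schwarz inequality gives $J(\pi)\ge\frac12\sum_iWf_i^2/(\lambda_i\mu_i^2)$. Add one third of this bound to two thirds of $J(\pi)\ge\frac12\sum_iw_i/f_i$. The inequality of arithmetic and geometric means then gives $J(\pi)\ge D/2$.

For the upper bound on $J_1$, put
$$T_i=\max\Big\{\frac1{\lambda_i},\sqrt{\frac Q{w_i\mu_i}},\Big(\frac W{w_i\lambda_i\mu_i^2}\Big)^{1/3}\Big\},\qquad\nu_i=\lambda_i,\qquad\tau_i=\frac1{\lambda_i\mu_iT_i}.$$
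This point is feasible, and $\nu_iG_i(\tau_i)\ge1/(2T_i)$. Thus $V_1\le2(\Lambda+Q+D)+D$, and Theorem 1 applies.

For $J_N$, keep the newest packet of each stream. Give stream $i$ a fraction $\sigma_i\propto\sqrt{w_i/\mu_i}$ of every period of length $\delta$. With fake updates as in [4], [14], its completions form a Poisson process of rate $\mu_i$ on its slices, independent of its arrivals. Hence $\overline\Delta_i\le\delta+1/(\sigma_i\mu_i)+1/\lambda_i$. Let $\delta\to0$. ∎

### E. Computing a table

Choose a finite $\bar V\ge V_1$, for instance by evaluating the objective at one feasible point. Let $\mathcal T$ be a set of consecutive powers of two whose extremes satisfy $G_i(\tau_{\max})\ge1/2$ and $\lambda_iG_i(\tau_{\min})\le w_i/(4\bar V)$ for all $i$. Put $\eta_0=\sum_iw_i/(1/\tau_{\min}+\lambda_i)$.

**Proposition 6.** *Given the values of the $G_i$ on $\mathcal T$, a table with $\hat V_m(\infty)\le64V_m$ can be found by $O\big(mN|\mathcal T|^2\log(64\bar V/\eta_0)\big)$ one-variable minimizations, each solvable in closed form.*

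*Proof.* For $k=1,\dots,m$ and $b\in\mathcal T\cup\{\infty\}$, let
$$\Phi(\eta)=\sum_i\ \min_{\tau\in\mathcal T,\ 0\le\nu\le\lambda_i}\Big[\frac{w_i}{1/b+\nu G_i(\tau)}+\nu\tau\big(\hat V_{k-1}(\tau)+\eta\big)\Big].$$
Start from $\eta_0\le V_k(b)$, double $\eta$ until $\Phi(\eta)\le\eta$, and store the minimizers. They are feasible and give $\hat V_k(b)\le\eta$.

Assume that $\hat V_{k-1}\le64V_{k-1}$ on $\mathcal T$. Take a feasible point of (2) with objective $v\le2\bar V$, and move it to the grid.

- If $\tau_i>\tau_{\max}$, replace it by $\tau_{\max}$.
- If $\tau_i<\tau_{\min}$, then $\nu_iG_i(\tau_i)\le w_i/(4\bar V)\le\frac12\big(1/b+\nu_iG_i(\tau_i)\big)$. Set $\nu_i=0$.
- Otherwise, round $\tau_i$ up to $\mathcal T$ and halve $\nu_i$.

The point remains feasible, and each sum in (2) at most doubles. Dividing all rates by $8$ now gives $\Phi(\eta)\le16v+\eta/8$. The test is thus passed whenever $\eta\ge32V_k(b)$, so the doubling stops with $\eta\le64V_k(b)$. ∎

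### F. The worst-case value of memory

**Theorem 2.** *Let $1\le m<N$ and $\omega\ge1$, and set*
$$F=\min_{d\in\{0,\dots,m-1\}}\big(N\omega^{2^d}\big)^{1/((d+2)2^m-2^{d+1})}.$$
*Over all systems with at most $N$ streams and weights in $[1,\omega]$, we have $\sup J_m/J_\infty\asymp F$. If the service times are restricted to be exponential, with stream-dependent rates, the supremum is $\asymp F^{2/3}$. For equal weights, $F=N^{1/(m2^m)}$.*

*Proof.* By Theorem 1, it suffices to study $V_m/L$. Let $\kappa=2$ in the general case and $\kappa=3$ in the exponential case. Define
$$r_j=F^{2^j/\kappa},\qquad\varphi(t)=\min\{t,\omega t^2\},\qquad t_1=1,\qquad t_{j+1}=\varphi(t_j)/r_j^\kappa .$$
Then $r_{j+1}=r_j^2$, and we must show that $\sup V_m/L\asymp r_1$.

The numbers $\zeta_j=-\log(\omega t_j)$ satisfy $\zeta_{j+1}=\max\{\zeta_j,2\zeta_j\}+2^j\log F$. They are nondecreasing and $\zeta_1\le0$. The second branch of the maximum is therefore used in the last $d$ steps, for some $d<m$. It follows that
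$$\zeta_{m+1}=\max_{0\le d<m}\Big[\big((d+2)2^m-2^{d+1}\big)\log F-2^d\log\omega\Big]=\log N,$$
that is, $t_{m+1}=1/(N\omega)$.

*Upper bound.* Take a near-optimal point $(\nu_i,\tau_i)$ for $L$, and choose the time unit so that its value is $1$. With $T_i^0=1/(\nu_iG_i(\tau_i))$, we have $\sum_iw_iT_i^0=1$ and $\sum_i\tau_i/T^0_i\le1$. Hence $\tau_i\le T_i^0\le1$ and $\sum_i\sqrt{w_i\tau_i}\le1$. Set $T_i=\max\{T_i^0,\sqrt{\tau_i/w_i}\}$. Then $\sum_iw_iT_i\le2$ and $\tau_i\le\varphi(T_i)$.

Let $b_1=\infty$ and $b_j=t_jr_j$ for $j\ge2$. We show by downward induction that $V_{m+1-j}(b_j)\le8r_j$. For $j=m+1$, this follows from $W\le N\omega$.

For $j\le m$, admit the streams with $\tau_i\le\varphi(t_j)$. When $j=1$, these are all the streams. Use the point $(\nu_i/(2r_j),\tau_i)$ if $\kappa=2$, and $(\nu_i/2,\tau_i/r_j)$ if $\kappa=3$. In both cases the load is at most $1/(2r_j)$ and the leases are at most $b_{j+1}$. Each admitted stream succeeds at rate at least $1/(2r_jT_i)$, where for $\kappa=3$ we use the concavity of $G_i$. Any other stream has $T_i>t_j$ and contributes $w_ib_j\le r_jw_iT_i$. Thus
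$$V_{m+1-j}(b_j)\le4r_j+\frac{8r_{j+1}}{2r_j}=8r_j .$$
Taking $j=1$ gives $V_m\le8r_1L$.

*Lower bound.* In the definitions of $F$, $r_j$ and $t_j$, replace $N$ by $N'=\lfloor N/(m+1)\rfloor$. This divides $F$ by at most $(2m+2)^{1/(2^{m+1}-2)}\le2$. For $j=1,\dots,m+1$, create a class of $N_j$ identical streams with
$$w_j=\min\{\omega,1/t_j\},\quad N_j=\Big\lceil\frac1{w_jt_j}\Big\rceil\le N',\quad\lambda_j=\frac{2^{j-1}}{t_j},\quad s_j=4^{-j}w_jt_j^2=4^{-j}\varphi(t_j).$$
Service has mean $s_j$. It is deterministic if $\kappa=2$ and exponential if $\kappa=3$. Since $1\le N_jw_jt_j\le2$, the point $(\lambda_j,s_j)$ is feasible and shows that $L\le8$.

Let $x_j=4^{-j-1}t_jr_j$, so that $x_{j+1}=s_jr_j^{2-\kappa}/16$. We show by downward induction that $V_{m+1-j}(x_j)\ge x_j/(2t_j)$. For $j=m+1$, this follows from $W\ge1/t_{m+1}$. For $j\le m$, it is enough that every stream of class $j$ contributes at least $w_jx_j/2$ to (2).

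If $\nu G(\tau)\le1/x_j$, its first term is already this large. Otherwise, $G(\tau)\le\tau/s_j$ gives $\nu\tau>s_j/x_j$. We also have $\tau\ge x_{j+1}$. Indeed, $\tau\ge s_j$ in the deterministic case, and $\tau>s_j/(\lambda_jx_j)\ge s_j/r_j$ in the exponential case. The stream's second term is therefore at least
$$\frac{s_j}{x_j}\cdot\frac{x_{j+1}}{2t_{j+1}}=\frac{w_jx_j}2 .$$
Taking $j=1$ gives $V_m\ge V_m(x_1)\ge r_1/32$. ∎

Theorem 2 also shows that the square root in Corollary 2 cannot be replaced by a smaller power valid for all $m$. A power $\beta<1/2$ would give $J_m/J_\infty=O(N^{\beta^{m-1}/2})$ for equal weights, which is false for large fixed $m$.

## IV. Numerical Results

The values in this section come from the formulas above, and no simulation is involved. Table I lists the worst-case orders given by Theorem 2.

| Places for preempted packets | Equal weights, any service | Equal weights, exponential | $m+1$ streams, any service | $m+1$ streams, exponential |
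|---|---|---|---|---|
| 0 | $N^{1/2}$ | $N^{1/3}$ | $\omega^{1/2}$ | $\omega^{1/3}$ |
| 1 | $N^{1/8}$ | $N^{1/12}$ | $\omega^{1/6}$ | $\omega^{1/9}$ |
| 2 | $N^{1/24}$ | $N^{1/36}$ | $\omega^{1/14}$ | $\omega^{1/21}$ |
| 3 | $N^{1/64}$ | $N^{1/96}$ | $\omega^{1/30}$ | $\omega^{1/45}$ |

*Table I: Worst-case order of $J_m/J_\infty$ with $m-1$ places.*

As an example, take two exponential streams with $(w,\lambda,\mu)=(\omega,\omega,\omega)$ and $(1,1,1)$. Proposition 5 gives $J_2\le6$ and $J_1\ge\omega^{1/3}/2$, so a single place can bring an arbitrarily large gain. A constant ratio between non-preemptive and preemptive scheduling under exponential service is reported in [6]. This example shows that no such ratio holds in the present model, where service rates differ and packets may be resumed.

We draw two conclusions.

1. If all streams have the same exponential service rate, as in [14], Hölder's inequality gives $D\le\Lambda^{1/3}Q^{2/3}$. Under optimal scheduling, buffering then gains at most a constant factor, whatever the weights and arrival rates. With unequal exponential rates, the gain is large exactly when $D$ is large compared with $\Lambda+Q$.
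2. For the total average age, about $\log_2\log_2N$ shared places come within a constant factor of unlimited memory, for all service distributions. No fixed number of places achieves this for all $N$.

## V. Conclusion

We have determined, within an absolute constant, the optimal weighted AoI of Poisson streams for every limit on the number of partly served packets. A stack with random admission and fixed leases attains it within such a factor. Beyond a constant factor, the only memory that matters is the memory that holds preempted packets. Our constants have not been optimized, and they are too large to decide close comparisons such as the crossing observed in [14]. Reducing them, and treating arrivals that are not Poisson, remain open.
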